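\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{An Elementary Proof of the Nullspace Condition for Enlarging the Minimum Frame Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frame is better suited to sparse recovery when its minimum angle is large, that is, when its coherence is small. Sasmal, Theeda, Jampana and Sastry showed that an invertible linear operator can strictly lower the coherence of a unit norm frame whenever a matrix built from the frame satisfies a nullspace condition. Their proof rests on strong duality for semidefinite programs. In this note, we prove the theorem by taking one trace and solving one linear system. The argument also gives a formula for the operator, keeps the frame unit norm, and determines the new coherence exactly. As a complement, we give a condition that is both necessary and sufficient for the coherence to be reducible. Two exact examples illustrate the results.
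\end{abstract}

\section{Introduction}
Frames provide redundant representations of signals, and in compressed sensing they serve as measurement matrices. The standard guarantees for orthogonal matching pursuit and basis pursuit improve as the coherence of the frame decreases \cite{tropp}. For an invertible matrix $G$, the systems $y=\Phi x$ and $Gy=G\Phi x$ have the same solutions, while $\Phi$ and $G\Phi$ may differ in coherence. Numerical methods for choosing a good left factor can be found in \cite{elad,li}.

Sasmal, Theeda, Jampana and Sastry \cite{sasmal} asked when a strict improvement is possible, and gave a sufficient condition in terms of the nullspace of a matrix $\Psi$. Their proof is the only one we know of. For $M$ vectors in $\mathbb{R}^m$, it relaxes the minimization of coherence to a semidefinite program in matrices of order $M^2-M+m+1$. It then forms the dual program, checks strict feasibility of both, and applies strong duality and complementary slackness. Finally, it approximates the optimizer, which may be singular, by invertible operators.

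We show that none of these steps is needed. A trace identity reveals that the hypothesis of \cite{sasmal} says only that a certain vector of zeros and ones lies in the row space of $\Psi$. The coefficients expressing this vector form a matrix $H$, and $G=(I-tH)^{1/2}$ lowers the coherence by exactly $t$.

Several ingredients come from earlier work. The use of $G^TG$ as the unknown, with the norms held fixed, is taken from \cite{sasmal}, and the operators that preserve the norms of frame vectors were characterized in \cite{cahill}. Chen and Peng \cite{chen} lowered the coherence of almost every overcomplete matrix by perturbing one entry of the identity. Like them, we treat the pairs attaining the coherence separately and handle the others by continuity. Their result does not imply that of \cite{sasmal}, since their exceptional set contains every frame in which several pairs attain the coherence. The alternative between a linear dependence and an improving motion is also familiar from the rigidity of frameworks \cite{roth}; see \cite{cohn} for rigidity of spherical codes.

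This note contributes the following:
\begin{itemize}
\item A short proof of the main theorem of \cite{sasmal}, with a stronger conclusion, using only basic linear algebra.
\item An explicit operator and step size.
\item A necessary and sufficient version of the condition, which the short proof does not use.
\end{itemize}

\section{Basics of Frame Theory}
A finite frame for $\mathbb{R}^m$ is a spanning family $\{\phi_i\}_{i=1}^M$, which we identify with the matrix $\Phi=[\phi_1\ \cdots\ \phi_M]$. It is unit norm if $\|\phi_i\|_2=1$ for all $i$. For $M\geq2$ nonzero vectors, the coherence is
\[
\mu(\Phi)=\max_{i<j}\frac{|\phi_i^T\phi_j|}{\|\phi_i\|_2\|\phi_j\|_2}.
\]

We write $\vect(A)$ for the vector listing the entries of a matrix $A$ column by column, and $\langle A,H\rangle=\vect(A)^T\vect(H)$. Put $\phi'_{ij}=\frac12(\phi_i\phi_j^T+\phi_j\phi_i^T)$, so that $\phi'_{ii}=\phi_i\phi_i^T$. For every symmetric $H$,
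\begin{equation}\label{eq:basic}
\Tr\phi'_{ij}=\phi_i^T\phi_j,\qquad
\langle\phi'_{ij},H\rangle=\phi_i^TH\phi_j.
\end{equation}
The main proof uses two textbook facts. The row space of a real matrix is the orthogonal complement of its nullspace, and a positive definite matrix has a positive definite square root.

\section{Main Results}
The following is the main theorem of \cite{sasmal}. The hypothesis is unchanged, and the last sentence is an addition to the conclusion.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a unit norm frame of $M$ vectors for $\mathbb{R}^m$, let $\mu=\mu(\Phi)$, and put
\[
D^{\pm}=\{(i,j): i<j,\ \phi_i^T\phi_j=\pm\mu\}.
\]
Let $\Psi$ be the matrix whose $N=M+|D^+|+|D^-|$ columns are, in this order,
\begin{align*}
\vect(\phi_i\phi_i^T)&\quad\text{for } 1\leq i\leq M,\\
\vect(\phi'_{ij})&\quad\text{for } (i,j)\in D^+,\\
-\vect(\phi'_{ij})&\quad\text{for } (i,j)\in D^-.
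\end{align*}
Suppose that no $r\in\mathbb{R}^N$ satisfies
\begin{equation}\label{eq:null}
\Psi r=0,\qquad \sum_{k\leq M}r_k=-\mu,\qquad \sum_{k>M}r_k=1.
\end{equation}
Then $\mu(G\Phi)<\mu$ for some invertible $G$. In fact, for every sufficiently small $t>0$ there is a positive definite $G$ such that $G\Phi$ is unit norm and $\mu(G\Phi)=\mu-t$.
\end{theorem}

\begin{proof}
Write the columns of $\Psi$ as $\vect(A_k)$. Each $A_k$ is symmetric, with trace $1$ for $k\leq M$ and trace $\mu$ for $k>M$. Define $b\in\mathbb{R}^N$ by $b_k=0$ for $k\leq M$ and $b_k=1$ for $k>M$.

If $\Psi r=0$, then taking the trace of $\sum_k r_kA_k=0$ gives
\[
\sum_{k\leq M}r_k=-\mu\, b^Tr.
\]
Hence $b^Tr=0$, since otherwise $r/(b^Tr)$ would satisfy \eqref{eq:null}. So $b$ lies in the row space of $\Psi$, which means that $\langle A_k,H\rangle=b_k$ for some matrix $H$ and all $k$. Replacing $H$ by $(H+H^T)/2$, we may take $H$ symmetric. By \eqref{eq:basic},
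\begin{equation}\label{eq:H}
\begin{aligned}
\phi_i^TH\phi_i&=0 &&\text{for all } i,\\
\phi_i^TH\phi_j&=\pm1 &&\text{for } (i,j)\in D^\pm.
\end{aligned}
\end{equation}
In particular $D^+$ and $D^-$ are disjoint, so $\mu>0$.

For small $t\in(0,\mu)$, the matrix $I-tH$ is positive definite. Its positive definite square root $G$ satisfies
\begin{equation}\label{eq:gram}
(G\phi_i)^T(G\phi_j)=\phi_i^T\phi_j-t\,\phi_i^TH\phi_j.
\end{equation}
By \eqref{eq:H}, this equals $1$ for $i=j$ and $\pm(\mu-t)$ for $(i,j)\in D^\pm$. Each of the finitely many other pairs $i<j$ has $|\phi_i^T\phi_j|<\mu$, so for these pairs \eqref{eq:gram} is less than $\mu-t$ in absolute value once $t$ is small. Thus $G\Phi$ is unit norm and $\mu(G\Phi)=\mu-t$.
\end{proof}

The restriction $i<j$ in $D^\pm$ is only a convention. The proof applies equally if all ordered pairs are admitted. A trivial nullspace rules out \eqref{eq:null}, so we also recover the corollary stated in \cite{sasmal}, now with an explicit operator.

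\begin{corollary}\label{cor:explicit}
Suppose that \eqref{eq:null} has no solution, as is the case when $\Psi$ has trivial nullspace. Let $H$ be any symmetric solution of \eqref{eq:H}. One such solution is given by $\vect(H)=(\Psi^T)^\dagger b$, where $\dagger$ denotes the pseudoinverse. Let $\nu$ be the largest of the numbers $|\phi_i^T\phi_j|$ that are less than $\mu$, with $\nu=0$ if there are none. If
\[
0<t\leq\frac{\mu-\nu}{1+\|H\|_2},
\]
where $\|H\|_2$ is the spectral norm, then $G=(I-tH)^{1/2}$ is invertible, $G\Phi$ is unit norm, and $\mu(G\Phi)=\mu-t$.
\end{corollary}

\begin{proof}
Since $b$ lies in the row space of $\Psi$, the vector $h=(\Psi^T)^\dagger b$ solves $\Psi^Th=b$. It belongs to the column space of $\Psi$, so it represents a symmetric matrix. The bound on $t$ gives $t\|H\|_2<1$, so $I-tH$ is positive definite. For pairs $i<j$ outside $D^+\cup D^-$, the absolute value of \eqref{eq:gram} is at most $\nu+t\|H\|_2\leq\mu-t$.
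\end{proof}

The condition of Theorem~\ref{thm:main} is not necessary (see Section~\ref{sec:num}). If the norms are allowed to vary, the same perturbation leads to an exact criterion.

\begin{theorem}\label{thm:exact}
Let $\Phi$ be a unit norm frame with $\mu=\mu(\Phi)>0$, and for $(i,j)\in D^\pm$ put
\[
B_{ij}=\pm\phi'_{ij}-\frac{\mu}{2}\left(\phi_i\phi_i^T+\phi_j\phi_j^T\right).
\]
Then $\mu(G\Phi)<\mu$ for some invertible $G$ if and only if no convex combination of the $B_{ij}$ is zero.
\end{theorem}

\begin{proof}
Suppose that $\mu(G\Phi)<\mu$. For $(i,j)\in D^\pm$,
\begin{align*}
\pm(G\phi_i)^T(G\phi_j)&<\mu\|G\phi_i\|_2\|G\phi_j\|_2\\
&\leq\frac{\mu}{2}\left(\|G\phi_i\|_2^2+\|G\phi_j\|_2^2\right).
\end{align*}
Thus $\langle B_{ij},G^TG\rangle<0$ for all these pairs, and no convex combination of the $B_{ij}$ vanishes.

For the converse we use the usual nearest-point proof of Gordan's theorem. Let $H\neq0$ be the point of the convex hull of the $B_{ij}$ nearest to $0$ in the Frobenius norm. Then $H$ is symmetric. Moving from $H$ toward $B_{ij}$ cannot decrease the norm, so $\langle B_{ij},H\rangle\geq\langle H,H\rangle>0$. For small $t>0$, put $G=(I-tH)^{1/2}$. By \eqref{eq:gram}, for $(i,j)\in D^\pm$,
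\begin{align*}
\frac{\pm(G\phi_i)^T(G\phi_j)}{\|G\phi_i\|_2\|G\phi_j\|_2}
&=\frac{\mu\mp t\phi_i^TH\phi_j}{\sqrt{(1-t\phi_i^TH\phi_i)(1-t\phi_j^TH\phi_j)}}\\
&=\mu-t\langle B_{ij},H\rangle+O(t^2),
\end{align*}
which lies in $(0,\mu)$ for small $t$. The normalized inner products of the other pairs stay below $\mu$ in absolute value by continuity.
\end{proof}

Expanding a vanishing convex combination of the $B_{ij}$ in the columns of $\Psi$ gives a solution of \eqref{eq:null}. Theorem~\ref{thm:exact} therefore identifies which solutions of \eqref{eq:null} prevent a decrease in coherence.

\section{Numerical Observations}\label{sec:num}
We give two examples that can be checked by hand. First, let $\phi_1,\phi_2,\phi_3$ be the standard basis of $\mathbb{R}^3$ and let $\phi_4=\frac13(1,2,2)^T$. Then $\mu=2/3$, $\nu=1/3$, $D^+=\{(2,4),(3,4)\}$ and $D^-=\emptyset$. The matrix
\[
H=3(uu^T-I),\qquad u=(-1,1,1)^T,
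\]
solves \eqref{eq:H}, so $b$ is in the row space of $\Psi$ and \eqref{eq:null} has no solution. As $\|H\|_2=6$, Corollary~\ref{cor:explicit} allows $t=1/21$. Table~\ref{tab:ex} confirms that the coherence becomes $2/3-1/21=13/21$.

\begin{table}[h]
\caption{Inner products in the first example, with $t=1/21$.}\label{tab:ex}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
$(i,j)$ & $\phi_i^T\phi_j$ & $\phi_i^TH\phi_j$ & $(G\phi_i)^T(G\phi_j)$\\ \hline
$(1,2),\,(1,3)$ & $0$ & $-3$ & $1/7$\\ \hline
$(2,3)$ & $0$ & $3$ & $-1/7$\\ \hline
$(1,4)$ & $1/3$ & $-4$ & $11/21$\\ \hline
$(2,4),\,(3,4)$ & $2/3$ & $1$ & $13/21$\\ \hline
\end{tabular}
\end{table}

Second, let $\phi_1,\phi_2$ be the standard basis of $\mathbb{R}^2$ and let $\phi_3=\frac15(3,4)^T$, so that $\mu=4/5$. The only symmetric $H$ satisfying the first line of \eqref{eq:H} is $H=0$, so the hypothesis of Theorem~\ref{thm:main} fails. Nevertheless, $G=\operatorname{diag}(4,3)$ gives $\mu(G\Phi)=1/\sqrt2<4/5$.

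Theorem~\ref{thm:exact} explains this. For $(i,j)\in D^\pm$ we have $\phi_i^TB_{ij}\phi_j=\pm(1-\mu^2)/2$, so $B_{ij}\neq0$ when $\mu<1$. Hence the coherence can be lowered whenever $0<\mu<1$ and only one pair attains it, in agreement with the almost-everywhere result of \cite{chen}.

\section{Concluding Remarks}
The nullspace condition of \cite{sasmal} amounts to the solvability of the linear system \eqref{eq:H}. A solution is a direction in which $G^TG$ can move so that all norms stay fixed and all the largest inner products shrink at the same rate. A short step from the identity in this direction is automatically positive definite, which is why neither semidefinite duality nor a limiting argument is required. The resulting operator lowers the coherence by a known amount, although it need not minimize it.

\end{document}
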